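# Spurious Equilibria, Price Markups and Learning in the Power Flow Game with Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the power flow game of Chasparis, Rantzer and Jörnsten, in which price-taking regions choose their voltage phase angles. We allow any connected network whose flows increase with the angle differences, with smooth strongly convex costs and strongly concave utilities. This includes lossy AC lines at fixed voltage magnitudes within their monotone range. A three-region example shows that the published equivalence between Nash equilibria and social welfare maximizers can fail. We replace it with a necessary and sufficient graph condition, checkable in linear time and valid whenever every congested line is fed by a producing region. Without that proviso the question is NP-hard. We then show, with no condition on congestion or production, that a small uniform markup $\kappa$ on the optimal prices confines all equilibria to within $O(\kappa)$ of the optimum. Under a vanishing markup, noisy adaptive play reaches the optimum almost surely, at rate $O(t^{-1/3}\log t)$ for suitable step sizes. Finally, at fixed prices above the marginal costs of zero output, adaptive play converges almost surely to a point, which is an equilibrium if the action sets stay nonempty. The optimal prices are taken as given.**

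## I. INTRODUCTION

Nodal prices are meant to make an efficient dispatch acceptable to every market participant [2]. When regions operate the network themselves, two more properties are needed: there should be no other equilibrium, and the regions should be able to find the efficient one.

Chasparis, Rantzer and Jörnsten [1] studied these questions for a lossless direct-current (DC) network with quadratic data. Their Theorems 6.1–6.2 state that, at the Kuhn-Tucker prices and with positive production, Nash equilibria and social welfare maximizers coincide. They also describe the limit of adaptive play if it exists. Convergence itself and transmission losses are left untreated.

This paper treats networks with increasing, possibly lossy, flow laws, for which welfare maximization is in general nonconvex. We a) *correct the equivalence of [1] and determine exactly when it holds*, provided congested lines are fed by producing regions, b) *show that a small price markup makes every equilibrium nearly optimal*, and c) *prove almost sure convergence of adaptive play*, to the optimum under a vanishing markup and to a single point under fixed prices that induce production.

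That an AC optimum is supported by nodal prices is known [3], and a convergent price adjustment for a convex model of losses is given in [4]. There the angles are set centrally or cooperatively. Inefficient equilibria caused by shared constraints have been observed in peer-to-peer markets [5]. Monotonicity of lossy flows was used in [6] to prove uniqueness of power flow solutions. Our graph condition is modeled on the dominions of [7], which characterize uniqueness of eigenvectors of order-preserving homogeneous maps. Here the angle bounds break homogeneity, and equilibria must also satisfy feasibility constraints.

Our convergence proofs borrow the noise filter of [8] and the use of maximum-norm nonexpansiveness from [9], [10]. The vanishing markup resembles Tikhonov regularization. Those convergence theorems do not cover the present dynamics, in which noise enters inside a projection onto a moving set. We also assume no monotonicity of the game in the variational sense, as is done in [11].

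Section II fixes terminology. Sections III–IV describe the welfare problem and its maximizers, and Section V decomposes it. Section VI contains the main results, and Section VII concludes.

## II. TERMINOLOGY

The network is a connected graph on $\mathcal I=\{1,\dots,n\}$, $n\ge2$, and $\mathcal N_i$ is the set of neighbors of $i$, excluding $i$. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm.

Fix $\pi\in(0,1]$. An *average of $x$ at $i$* is a sum $\sum_{j\in\mathcal N_i}\pi_jx_j$ with $\pi_j\ge\pi$ and $\sum_j\pi_j=1$. A function $H:\mathbb R^n\to\mathbb R$ is *averaging at $i$* if $H(x')-H(x)$ is always an average of $x'-x$ at $i$. Such a function is order preserving and nonexpansive.

**Lemma 2.1 (Weights):** *Let $V=2(2/\pi)^n$. For each $z\in\mathbb R^n$ there is $v=v(z)\in[1,V]^n$ with the following property. If $j\in\mathcal N_i$ and $z_j<z_i$, then $v_j$ and all averages of $v$ at $i$ are at most $v_i-1$.*

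*Proof:* Let $\beta=\pi/2$, let $k_i$ count the indices $j$ with $z_j<z_i$, and put $v_i=\beta^{-n}(2-\beta^{k_i})$. A convex combination of entries of $v$ with weight at least $\pi$ on such a $j$ is at most $\beta^{-n}(2-\pi\beta^{k_i-1})=v_i-\beta^{k_i-n}\le v_i-1$. ∎

## III. SOCIAL WELFARE OPTIMIZATION FOR LOSSY OPF

### A. Social welfare optimization

Region $i$ has production $p_i$, demand $d_i$ and angle $\theta_i$. (The angle in [1] is $\phi_i=-\theta_i$.) It sends $h_{ij}(\theta_i-\theta_j)$ into the line to $j$, so its net injection is $P_i(\theta)=\sum_{j\in\mathcal N_i}h_{ij}(\theta_i-\theta_j)$. With $\Phi=\prod_i[a_i,b_i]$ compact, the optimal power flow (OPF) problem is

$$
(SW):\begin{cases}\max&\sum_i[f_i(d_i)-g_i(p_i)]\\ \text{s.t.}&p_i-d_i=P_i(\theta),\quad h_{ij}(\theta_i-\theta_j)\le t_{ij}\\ \text{var.}&p\ge0,\ d\ge0,\ \theta\in\Phi.\end{cases}
$$

We assume throughout:

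- (A1) Each $h_{ij}$ is $C^1$ on $\mathbb R$, with $0<y_0\le h_{ij}'\le y_1$ and $h_{ij}(0)<t_{ij}$.
- (A2) Each $g_i$ and $f_i$ is $C^1$ on $\mathbb R$, and the difference quotients of $g_i'$ and $-f_i'$ lie in $[\gamma_0,\gamma_1]$, where $\gamma_0>0$.
- (A3) (SW) is feasible.

The line limit reads $\theta_i-\theta_j\le c_{ij}$, where $c_{ij}=h_{ij}^{-1}(t_{ij})>0$. We put $c=\min c_{ij}$ and $\pi=y_0/(ny_1)$.

The DC model is $h_{ij}(x)=|y_{ij}|x$. An AC line with admittance $G-\mathrm iB$ and voltage magnitudes $E_i,E_j$ has
$$h_{ij}(x)=GE_i^2+E_iE_j(B\sin x-G\cos x).$$
It is covered when $\Phi$ keeps $|\theta_i-\theta_j|<\arctan(B/G)$, after continuing $h_{ij}$ affinely outside the range used.

### B. Objective

**Problem 3.1:** *When do nodal prices leave only optimal equilibria, and can prices steer noisy myopic play to the optimum in the remaining cases?*

## IV. SOCIAL WELFARE MAXIMIZERS

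A maximizer $(p^*,d^*,\theta^*)$ exists by compactness of $\Phi$ and coercivity. We fix one and put $q^*=p^*-d^*$. For a price vector $\lambda$, define
$$p_i(\lambda)=\arg\max_{p\ge0}\,[\lambda_ip-g_i(p)],\qquad d_i(\lambda)=\arg\max_{d\ge0}\,[f_i(d)-\lambda_id],$$
and $q(\lambda)=p(\lambda)-d(\lambda)$. The *optimal prices* are $\lambda_i^*=f_i'(d_i^*)$ if $d_i^*>0$, and $\lambda_i^*=g_i'(p_i^*)$ otherwise.

**Lemma 4.1 (Optimal prices):** *We have $p(\lambda^*)=p^*$ and $d(\lambda^*)=d^*$. For all small $\kappa>0$ and all $i$,*
$$\kappa/\gamma_1\le q_i(\lambda^*+\kappa\mathbf 1)-q_i^*\le2\kappa/\gamma_0 .$$

*Proof:* Changing $p_i$ and $d_i$ by equal amounts preserves the network constraints. Hence $f_i'(d_i^*)\le g_i'(p_i^*)$, with equality if $p_i^*,d_i^*>0$. This gives the first claim. A small markup moves each of $p_i$ and $-d_i$ up by between $0$ and $\kappa/\gamma_0$. It moves $-d_i$ by at least $\kappa/\gamma_1$ if $d_i^*>0$, and it moves $p_i$ by at least that much otherwise. ∎

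No duality is needed here. In the setting of [1], the Kuhn-Tucker prices also induce $(p^*,d^*)$ [1, Lemma 4.2], and therefore give the same equilibria below.

**Lemma 4.2 (Optimal angles):** *Let $H(\theta)$ be the value of $x$ that solves $P_i(x,\theta_{-i})=s$. Then $H$ is averaging at $i$, and it grows in $s$ with slope in $[1/(ny_1),1/y_0]$. Moreover,*
$$\Theta^*\triangleq\{\theta\in\Phi:P(\theta)=q^*\}=\Phi\cap(\theta^*+\mathbb R\mathbf 1).$$

*Proof:* By the mean value theorem, $\sum_jy_j[H(\theta')-H(\theta)-(\theta_j'-\theta_j)]=0$ for some $y_j\in[y_0,y_1]$. The slope bound follows from (A1). If $P(\theta)=q^*$, each entry of $\theta-\theta^*$ is thus an average of its neighbors, and connectivity makes this vector constant. ∎

All profiles in $\Theta^*$ are optimal and have the same flows. Let $\theta^-$ be the least and $\theta^+$ the greatest. The set $Z=\{i:\theta_i^-=a_i\}$ is nonempty, and we fix a region $r$ with $\theta_r^+=b_r$. We write $i\to j$ for a *congested* line, that is, when $\theta_i^*-\theta_j^*=c_{ij}$.

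## V. DECOMPOSITION

### A. The participants' objectives

We use the decomposition of [1]. Consumers maximize $f_i(d_i)-\lambda_id_i$, so they choose $d_i(\lambda)$. The generators at $i$ choose $\theta_i$ to maximize $u_i=\lambda_ip_i-g_i(p_i)$, where $p_i=d_i(\lambda)+P_i(\theta)$. They must respect their angle bounds, $p_i\ge0$, and the limits on their outgoing flows.

Let $\ell_i(\theta)\le R_i(\theta)$ be the angles at which $i$ produces $0$ and $p_i(\lambda)$, respectively, given $\theta_{-i}$. Both functions are averaging at $i$. They are equal exactly when $p_i(\lambda)=0$. With $m_i(\theta)=\min_{j\in\mathcal N_i}(\theta_j+c_{ij})$, the action set of [1, eq. (6)] is
$$\mathcal F_i(\theta)=\big[\max\{a_i,\ell_i(\theta)\},\ \min\{b_i,m_i(\theta)\}\big].$$

### B. Best replies

Define
$$\Pi_i(x;\theta)=\min\{b_i,\max\{a_i,\ell_i(\theta),\min\{m_i(\theta),x\}\}\}.$$
This is the projection of $x$ onto $\mathcal F_i(\theta)$ whenever that set is nonempty. Otherwise it gives priority to the angle bounds and then to $p_i\ge0$. With $C_i=\max\{a_i,\ell_i,m_i\}$,
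$$\min\{b_i,C_i(\theta),x\}\le\Pi_i(x;\theta)\le C_i(\theta).\tag{1}$$

The payoff $u_i$ strictly increases on $[\ell_i,R_i]$ and strictly decreases beyond $R_i$. So the best reply is $T_i(\theta)=\Pi_i(R_i(\theta);\theta)$. The map $T:\mathbb R^n\to\Phi$ is order preserving and nonexpansive. We call its fixed points *rest points*; they exist by Brouwer's theorem. A rest point $z$ satisfies $z\le C(z)$ and

- (R1) if $z_i>a_i$, then $z_i\le R_i(z)$;
- (R2) if $z_i<b_i$, then $z_i\ge\ell_i(z)$ and $z_i\ge\min\{m_i(z),R_i(z)\}$.

**Lemma 5.1:** *Let $z\in\Phi$, $\rho\ge0$, $0\le\eta\le c/V$ and $L=z-\rho\mathbf 1-\eta v(z)$. Then, at any prices,*
$$C_i(L)\ge L_i+\eta-(z_i-C_i(z))^+.$$

*Proof:* Put $\Delta=\rho+\eta(v_i-1)$, so that $z_i-\Delta=L_i+\eta$. A neighbor with $z_j\ge z_i$ has $L_j+c_{ij}\ge z_i-\rho\ge z_i-\Delta$. If all neighbors are of this kind, we are done. Otherwise Lemma 2.1 gives $m_i(L)\ge\min\{z_i,m_i(z)\}-\Delta$ and $\ell_i(L)\ge\ell_i(z)-\Delta$. Hence $C_i(L)\ge\min\{z_i,C_i(z)\}-\Delta$. ∎

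## VI. POWER FLOW GAME (PFG)

### A. Preliminaries

**Definition 6.1:** *A profile $\theta$ is a Nash equilibrium if each $\theta_i$ maximizes $u_i$ over $\mathcal F_i(\theta)$. An equilibrium at $\lambda^*$ is spurious if it lies outside $\Theta^*$.*

The equilibria are exactly the rest points at which all action sets are nonempty. They are feasible for (SW). A spurious equilibrium is strictly suboptimal if the optimal dispatch is unique, as in the DC model. The same holds if all $d_i^*>0$: by Lemma 4.1, any maximizer with demand $d^*$ then has prices $\lambda^*$ and production $p^*$.

**Example 6.1:** Take the DC path $1-2-3$ with unit admittances and $[a_i,b_i]=[0,3]$. The line limits are $3$ on $(12)$ and $1$ on $(23)$. Let $g_i(p)=\beta_ip+p^2/2$ and $f_i(d)=\zeta_id-d^2/2$, with $\beta=(4,1,5)$ and $\zeta=(8,6,8)$. The Kuhn-Tucker conditions hold at
$$p^*=(1,4,1),\quad d^*=(3,1,2),\quad\theta^*=(\tfrac12,\tfrac52,\tfrac32),\quad\lambda^*=(5,5,6),$$
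with multiplier $1$ on $2\to3$. No angle bound is active, and $\beta_i<\lambda_i^*<\zeta_i$ for all $i$.

For $0<s\le1$, consider $\theta=(0,2-s,1-s)$. Then $R(\theta)=(-s,\,2-s/2,\,1-s)$ and $m_2(\theta)=2-s$. Region 1 is stopped by its angle bound, region 2 is stopped by line $(23)$, and region 3 is at its peak. So $\theta$ is an equilibrium. Its production $(1+s,4-s,1)$ is positive, and its welfare is $s^2$ below the optimum.

This contradicts [1, Theorem 6.1(2) and Theorem 6.2]. The proof there equates price and marginal cost at an equilibrium, which can fail for a constrained region. Scaling up the admittances makes the angles in the example as small as desired.

### B. Social welfare maximizers vs Nash equilibria

In the example, regions 2 and 3 would gain by moving together, but neither gains alone. The next definition isolates this obstruction.

**Definition 6.2:** *A trap is a nonempty set $S\subseteq\mathcal I$ in which every $i\in S$ satisfies at least one of the following:*

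- (T1) $\mathcal N_i\subseteq S$;
- (T2) *$p_i^*>0$ and $i\to j$ for some $j\in S$.*

*The anchored set $A$ is the smallest superset of $Z$ that contains $j$ whenever $i\in A$ and $i\to j$, and contains $\mathcal N_i$ whenever $i\in A\setminus Z$.*

If all regions have the same angle bounds, no congested line leaves $Z$, so $A=Z$.

**Theorem 6.1:** *At the prices $\lambda^*$, the following hold:*

1. *Every profile in $\Theta^*$ is a Nash equilibrium.*
2. *If every trap meets $A$, there is no spurious equilibrium. If every trap meets $Z$, all rest points lie in $\Theta^*$.*
3. *Suppose that $p_i^*>0$ whenever $i\to j$. If some trap avoids $A$, then for every small $\eta>0$ there is a spurious equilibrium with $\|\theta-\theta^-\|=\eta$.*

Thus, under the proviso in (3), which is weaker than the positive production assumed in [1], the equilibrium set equals $\Theta^*$ if and only if every trap meets $A$. Given the optimum, this can be tested in linear time: compute $A$ by graph search, then repeatedly delete from $\mathcal I\setminus A$ any region violating both (T1) and (T2). The condition holds if no line is congested. It also holds on complete graphs, because the member of a trap with least $\theta_i^*$ satisfies (T1).

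*Proof:* (1) On $\Theta^*$ we have $\theta_i=R_i(\theta)\in\mathcal F_i(\theta)$.

(2) Let $\theta\notin\Theta^*$ be a rest point. Then $\delta=\theta-\theta^-$ is not constant, and $R_i(\theta)-\theta_i^-$ is an average of $\delta$ at $i$. Some maximizer $i$ of $\delta$ has a neighbor that is not a maximizer. There $\theta_i>R_i(\theta)$, so $\theta_i=a_i$ by (R1). Hence $\delta\le0$ and $\min\delta<0$.

Let $S=\arg\min\delta$, and let $i\in S$ have a neighbor outside $S$. Then $\theta_i<R_i(\theta)$ and $\theta_i<b_i$. By (R2), $\ell_i(\theta)<R_i(\theta)$, so $p_i^*>0$. Also by (R2), some neighbor $j$ satisfies
$$c_{ij}\le\theta_i-\theta_j=(\theta_i^--\theta_j^-)+(\delta_i-\delta_j)\le c_{ij}.\tag{2}$$
Equality forces $i\to j$ and $j\in S$. So $S$ is a trap.

The set $D=\{i:\delta_i=0\}$ contains $Z$ and avoids $S$. If $i\in D\setminus Z$, then (R1) and $\delta\le0$ give $\mathcal N_i\subseteq D$. If $\theta$ is an equilibrium, $i\in D$ and $i\to j$, then the line limit gives $j\in D$. In that case $A\subseteq D$.

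(3) Let the trap $S$ avoid $A$. Take $\eta$ smaller than every positive number among $\theta_i^--a_i$, $\ \theta_i^--\ell_i(\theta^-)$ and $c_{ij}-\theta_i^-+\theta_j^-$. Let $\mathcal K$ be the set of $\theta$ with $\theta^--\eta\mathbf 1\le\theta\le\theta^-$ that equal $\theta_i^-$ on $A$ and $\theta_i^--\eta$ on $S$.

For $\theta\in\mathcal K$, monotonicity and nonexpansiveness give $\theta^--\eta\mathbf 1\le T(\theta)\le\theta^-$. Further:

- For $i\in Z$, $T_i(\theta)\ge a_i=\theta_i^-$.
- For $i\in A\setminus Z$, no neighbor has moved, so $T_i(\theta)=\theta_i^-$.
- For $i\in S$ satisfying (T1), $T_i(\theta)\le\max\{a_i,R_i(\theta)\}=\theta_i^--\eta$.
- For $i\in S$ satisfying (T2), $T_i(\theta)\le C_i(\theta)\le\theta_i^--\eta$.

By Brouwer's theorem, $\mathcal K$ contains a rest point $\theta$, and $\theta-\theta^-$ is not constant. If $i\in A$, or if no congested line leaves $i$, then $\theta_i^-\in\mathcal F_i(\theta)$. Otherwise $i\notin Z$ and $p_i^*>0$, so $\theta_i^--\eta\in\mathcal F_i(\theta)$. Hence $\theta$ is an equilibrium. ∎

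Unless P = NP, no efficient criterion can dispense with the proviso in (3).

**Proposition 6.1:** *For the DC model with rational quadratic data, deciding whether a spurious equilibrium exists is NP-hard, even when a maximizer is given.*

*Proof:* From a 3-CNF formula, build the following network. Brackets give $\theta^*$, and admittances are $1$ unless stated.

- There is a region $o\,[0]$ with $a_o=b_o=0$.
- For each literal, and for one extra symbol $e$, there is a region $l\,[1]$ with a line $l\to l'$ to a leaf $l'\,[0]$. A line from $l$ to $o$ carries half the total admittance at $l$.
- For each variable $k$, a region $U_k\,[0]$ is joined to the literals $k$ and $\bar k$. A region $W_k\,[\frac12]$ has a line $W_k\to U_k$, a line to $o$, and a line of admittance $3$ to $e$.
- For each clause $j$, a region $M_j\,[4]$ has lines $M_j\to l$ to its literals. A region $N_j\,[2]$ has a line $N_j\to e$ and a line to $M_j$.

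Lines marked $\to$ have limits equal to their flows at $\theta^*$. The regions $W_k$ and $N_j$ are net importers, and we give them $p_i^*=0$. All others get $p_i^*=|P_i(\theta^*)|+1$. Put $d^*=p^*-P(\theta^*)$, and choose quadratic $g_i,f_i$ that induce $(p^*,d^*)$ at a common price. As there are no losses, this dispatch is optimal. At any equilibrium, flows are at most $\sum_id_i^*$ and angles at most $n\sum_id_i^*$ in modulus. Choose all remaining limits and bounds larger than these.

Let $x=\theta^*-\theta$, and let $\bar x_i$ be the admittance-weighted average of $x$ at $i$. Every equilibrium has $x\ge0$, by the proof of Theorem 6.1(2). It also satisfies $x_o=0$ and
$$x_i=\max\{\bar x_i,\max_{i\to j}x_j\}\quad(p_i^*>0,\ i\ne o),\qquad x_i=\bar x_i\ge x_j\quad(p_i^*=0,\ i\to j).$$
Conversely, every small nonnegative solution is an equilibrium.

Eliminating $U_k$ and $W_k$ gives $x_k+x_{\bar k}\le\frac32x_e$. The conditions at $N_j$ give $x_{M_j}\ge x_{N_j}\ge x_e$, and then $x_{M_j}$ equals the largest $x_l$ in clause $j$. If $x_e=0$, it follows that $x=0$. If $x_e>0$, the literals with $x_l\ge x_e$ are consistent and satisfy every clause.

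Given a satisfying assignment, put $x=\eta$ at $e$, the true literals, and all $M_j,N_j$. Put $x=\eta/2$ at the false literals and $x=3\eta/4$ at all $U_k,W_k$. Let each leaf copy its neighbor. This solves the system. ∎

### C. Removing inefficiency by a markup

If all $d_i^*>0$, any prices other than $\lambda^*$ change the demand. So no choice of fixed nodal prices keeps the optimum and removes the spurious equilibria. An arbitrarily small markup nevertheless removes almost all of the inefficiency.

By Lemmas 4.1–4.2, there are $c_1,c_2>0$ such that, at prices $\lambda^*+\kappa\mathbf 1$ with $\kappa>0$ small,
$$c_1\kappa\le R_i(\theta^+)-\theta_i^+\le c_2\kappa\quad\text{for all }i.\tag{3}$$
Let $\hat v$ be the weights of Lemma 2.1 for the vector of graph distances to $r$. For $i\ne r$ and $\eta\ge0$,
$$R_i(\theta^++\eta\hat v)\le\theta_i^++\eta(\hat v_i-1)+c_2\kappa.\tag{4}$$

**Theorem 6.2:** *For all small $\kappa>0$, every rest point at prices $\lambda^*+\kappa\mathbf 1$, and hence every Nash equilibrium, satisfies*
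$$\theta^+\le\theta\le\theta^++c_2V\kappa\mathbf 1.$$
*If all $p_i^*>0$, an equilibrium exists.*

The dispatch and welfare of every equilibrium are therefore within $O(\kappa)$ of the optimum, whether or not there are traps.

*Proof:* Let $\delta=\theta-\theta^+$, and suppose $\min\delta<0$. Among the minimizers of $\delta$, take $i$ with least $\theta_i^+$. Then $\theta_i<b_i$, and $\theta_i<R_i(\theta)$ by (3). By (R2) and the computation (2), there is a minimizer $j$ with $i\to j$. But then $\theta_j^+<\theta_i^+$, a contradiction.

Next let $\eta=\max_i\delta_i/\hat v_i$, attained at $i$. If $\eta>0$, then $i\ne r$ and $\theta_i>a_i$. Now (R1) and (4) give $\eta\le c_2\kappa$.

Finally, if $p_i^*>0$ and $\kappa$ is small, these bounds give $\ell_i(\theta)<\theta_i^+\le m_i(\theta)$. So all action sets at a rest point are nonempty when all $p_i^*>0$. ∎

### D. Learning optimal phase allocation

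*Adaptive play* starts at any $\theta(0)\in\Phi$ and follows
$$\theta_i(t+1)=\Pi_i\big(\theta_i(t)+\epsilon_t[\nabla_{\theta_i}u_i(\theta(t))+\xi_i(t)];\ \theta(t)\big).\tag{5}$$
Here $\epsilon_t=(t+1)^{-\alpha}$ with $0<\alpha\le1$. The $\xi_i(t)$ are centered Gaussians, independent over time, with variances at most $\sigma^2$. Prices may vary with $t$ in a bounded set, and consumers best respond. For $\alpha=1$ and fixed prices, (5) is the recursion of [1] wherever the latter is defined.

Define $w(0)=0$, $\ w(t+1)=(1-\epsilon_t)w(t)+\epsilon_t\xi(t)$, and $Y(t)=\theta(t)-w(t)$.

**Lemma 6.1:** *There are constants $0<k_0\le k_1$ and $K_0>0$ such that, with $\omega=\omega_t=K_0\sqrt{\epsilon_t\log t}$, the following holds almost surely for all large $t$. We have $\|w(t)\|\le\omega$ and $a_i-\omega\le Y_i(t+1)\le b_i+\omega$. For each $i$ there is $k\in[k_0,k_1]$ such that, with $Y=Y(t)$ and $X_i=(1-\epsilon_tk)Y_i+\epsilon_tkR_i(Y)$,*
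$$Y_i(t+1)\le\max\{a_i+\omega,\ \ell_i(Y)+\omega,\ \min\{m_i(Y)+\omega,\ X_i+\epsilon_tk\omega\}\},\tag{6}$$
$$Y_i(t+1)\ge\begin{cases}\min\{b_i-\omega,\ C_i(Y)-\omega,\ X_i-\epsilon_tk\omega\},&p_i(\lambda)>0,\\ \min\{b_i-\omega,\ R_i(Y)-\omega\},&p_i(\lambda)=0.\end{cases}\tag{7}$$

*Proof:* Since $(1-\epsilon_t)\epsilon_{t-1}\le\epsilon_t$, induction gives $\operatorname{Var}w_i(t+1)\le\sigma^2\epsilon_t$. By the Borel–Cantelli lemma, we can choose $K_0$ so that eventually both $\|w(t)\|+\|w(t+1)\|$ and $(2+1/k_0)\|w(t)\|$ are at most $\omega_t$. Here $k_0=\gamma_0y_0^2$, and we put $k_1=\gamma_1n^2y_1^2$.

By (A1)–(A2), $\nabla_{\theta_i}u_i=k(R_i(\theta)-\theta_i)-\nu$ for some $k\in[k_0,k_1]$ and $\nu\ge0$, where $\nu=0$ if $p_i(\lambda)>0$. The first argument of $\Pi_i$ in (5), minus $w_i(t+1)$, therefore equals
$$X_i+\epsilon_tk\,[R_i(\theta)-R_i(Y)-w_i(t)+w_i(t)/k]-\epsilon_t\nu .$$
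The bracket is at most $\omega$ in modulus. The claims follow from the definition of $\Pi_i$, from (1), and from nonexpansiveness of $\ell_i,m_i,C_i$. When $p_i(\lambda)=0$, we use $\ell_i=R_i$. ∎

From now on we fix a sample path on which Lemma 6.1 holds. We take $t$ so large that $\epsilon_tk_1\le1$ and $\omega_t$ is decreasing. For each $k$, the right-hand sides of (6)–(7) are then nondecreasing in $Y$.

**Theorem 6.3 (Convergence to the optimum):** *Let $\kappa_t>0$ tend to zero, be eventually nonincreasing, and satisfy*
$$\sum_t\epsilon_t\kappa_t=\infty,\qquad\sqrt{\epsilon_t\log t}=o(\kappa_t),\qquad\kappa_t-\kappa_{t+1}=o(\epsilon_t\kappa_t).$$
*Under the prices $\lambda^*+\kappa_t\mathbf 1$, there is a constant $K$, depending only on the data of (SW), such that almost surely $\|\theta(t)-\theta^+\|\le K\kappa_t$ for all large $t$.*

Only (A1)–(A3) are required of the network. With the step size of [1], one may take $\kappa_t=1/\log(t+2)$. The choice $\alpha=2/3$ and $\kappa_t=(t+2)^{-1/3}\log(t+2)$ gives the rate $O(t^{-1/3}\log t)$.

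*Proof:* *Lower bound.* Put $\eta_t=c_1\kappa_t/V$ and $L(t)=\theta^+-\rho_t\mathbf 1-\eta_tv(\theta^+)$, with $\rho_t\ge0$. For large $t$, each of $b_i$, $R_i(L(t))$ and $C_i(L(t))$ is at least $L_i(t)+\eta_t$. This follows from $\theta^+\in\Phi$, from (3), and from Lemma 5.1 with $\theta^+\le m(\theta^+)$, respectively. Eventually $\omega_t\le\eta_t/2$, and then (7) gives
$$Y(t)\ge L(t)\ \Longrightarrow\ Y(t+1)\ge L(t)+\tfrac12k_0\epsilon_t\eta_t\mathbf 1.$$
Start at a late time with $\rho$ so large that $Y\ge L$, and set $\rho_{t+1}=(\rho_t-k_0\epsilon_t\eta_t/4)^+$. Since eventually $V(\eta_t-\eta_{t+1})\le k_0\epsilon_t\eta_t/4$, the inequality $Y\ge L$ persists. As $\sum\epsilon_t\eta_t=\infty$, $\rho_t$ reaches zero. From then on $Y(t)\ge\theta^+-c_1\kappa_t\mathbf 1$.

*Upper bound.* Now let $U(t)=\theta^++\eta_t\hat v$ for a new sequence $\eta_t\ge\eta_t^0\triangleq2(c_2+1)\kappa_t$, and take $t$ so large that $\omega_t\le\kappa_t$. For $i\ne r$, (4) shows that $a_i+\omega_t$, $\ \ell_i(U)+\omega_t$ and $R_i(U)+\omega_t$ are at most $U_i-\eta_t/2$. Also $b_r+\omega_t\le U_r-\eta_t/2$. By Lemma 6.1,
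$$Y(t)\le U(t)\ \Longrightarrow\ Y(t+1)\le\theta^++\big(1-\tfrac{k_0\epsilon_t}{2V}\big)\eta_t\hat v.$$
Start with $\eta$ large and set $\eta_{t+1}=\max\{(1-\frac{k_0\epsilon_t}{2V})\eta_t,\ \eta_{t+1}^0\}$. Then $Y\le U$ persists. Since $\kappa_t/\kappa_{t+1}=1+o(\epsilon_t)$, at each late step the ratio $\eta_t/\eta_t^0$ either becomes $1$ or shrinks by a factor of at most $1-k_0\epsilon_t/(4V)$. As $\sum\epsilon_t=\infty$, it eventually stays at $1$. Adding $w(t)=o(\kappa_t)$ completes the proof. ∎

We finally return to fixed prices, and to the convergence question left open in [1].

**Theorem 6.4 (Convergence at fixed prices):** *Let $\lambda$ be any fixed prices with $\lambda_i>g_i'(0)$ for all $i$, and let $2/3<\alpha\le1$. Then $\theta(t)$ converges almost surely to a rest point. The limit is a Nash equilibrium on every path along which all action sets are nonempty at infinitely many times. If $\lambda=\lambda^*$ and every trap meets $Z$, the limit lies in $\Theta^*$.*

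*Proof:* Nonemptiness of the action sets is a closed condition, so the last two claims follow from the first and Theorem 6.1. The hypotheses give $\sum\epsilon_t\omega_t<\infty$ and $p_i(\lambda)>0$. In particular, $R_i-\ell_i$ is bounded below by a positive constant.

*Step 1: the distance to each rest point converges.* Let $z$ be a rest point, $v=v(z)$, $\rho\ge0$, and
$$L=z-\rho\mathbf 1-\omega_tv,\qquad U=z+\rho\mathbf 1+\omega_tv.$$
We claim that for large $t$, uniformly in $\rho$, if $L\le Y(t)\le U$, then $Y(t+1)$ lies between $L$ and $U$ up to an error $k_1V\epsilon_t\omega_t$.

For the lower bound, the case $z_i=a_i$ is immediate. Otherwise (R1) gives $R_i(L)\ge L_i-(V-1)\omega_t$. Lemma 5.1 gives $C_i(L)\ge L_i+\omega_t$, and (7) applies.

For the upper bound, the case $z_i=b_i$ is immediate. Otherwise (R2) leaves two cases.

- If $z_i\ge R_i(z)$, then $R_i(U)\le U_i+(V-1)\omega_t$. The gap between $R_i$ and $\ell_i$ gives $\ell_i(U)+\omega_t\le U_i$.
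- If $z_i\ge m_i(z)$, the neighbor attaining $m_i(z)$ has a lower angle. Since $z_i\ge\ell_i(z)$, Lemma 2.1 gives $\max\{\ell_i(U),m_i(U)\}+\omega_t\le U_i$.

In both cases (6) proves the claim.

Start at a late time $s$ with $\rho=\|Y(s)-z\|$, and increase $\rho$ by $k_1V\epsilon_t\omega_t+V(\omega_t-\omega_{t+1})$ at step $t$. This yields
$$\sup_{t\ge s}\|Y(t)-z\|\le\|Y(s)-z\|+V\omega_s+k_1V\sum_{t\ge s}\epsilon_t\omega_t .$$
Hence $\varrho(z)=\lim_t\|\theta(t)-z\|$ exists for every rest point $z$.

*Step 2: downward jumps vanish.* Suppose $J=\limsup_t\max_i[\theta_i(t)-\theta_i(t+1)]>0$. Consider all indices $i$ and limit points $(x^-,x,x^+)$ of $(\theta(t-1),\theta(t),\theta(t+1))$ with $x_i-x_i^+=J$. Choose one for which $x_i^+$ exceeds the infimum of such values by less than $c$.

The increments inside (5) tend to zero, so $x_i^+=\Pi_i(x_i;x)<x_i$. By (1), $C_i(x)\le x_i^+$ and $x_i\le C_i(x^-)$. Thus $\ell_i$ or $m_i$ falls by at least $J$ from $x^-$ to $x$. No coordinate falls by more than $J$. In either case, the neighbor $j$ attaining $m_i(x)$ therefore has $x_j^--x_j=J$. But $x_j\le m_i(x)-c\le x_i^+-c$, which contradicts our choice after shifting time by one step.

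So $J\le0$. Since $\theta(t+1)\le C(\theta(t))$, we obtain
$$e_t\triangleq\max_i\big(\theta_i(t)-C_i(\theta(t))\big)^+\to0.$$

*Step 3: a one-sided Lipschitz bound.* Let $\tau_t=\sum_{u<t}\epsilon_u$. By boundedness, there is $K_1$ with $X_i-\epsilon_tk\omega_t\ge Y_i(t)-K_1\epsilon_t$ for large $t$. For large $s$, Lemma 5.1 with $z=\theta(s)$ and $\eta=\omega_s+e_s$, together with (7), gives by induction
$$Y(t)\ge\theta(s)-K_1(\tau_t-\tau_s)\mathbf 1-(\omega_s+e_s)\,v(\theta(s)),\qquad t\ge s.\tag{8}$$

*Step 4: extreme coordinates are at rest.* For $\tau\in[0,1]$, put $\Psi^s(\tau)=\theta(t)$ when $\tau_t\le\tau_s+\tau<\tau_{t+1}$. By (8), each $\Psi_i^s(\tau)+K_1\tau$ is uniformly within $o(1)$ of a nondecreasing function as $s\to\infty$. By Helly's theorem, a subsequence converges pointwise to some $\Psi$ with each $\Psi_i(\tau)+K_1\tau$ nondecreasing.

Choose $\tau^\circ\in(0,1)$ at which $\Psi$ is differentiable, and let $x=\Psi(\tau^\circ)$. This is a limit point of $\theta(t)$, and $x\le C(x)$ by Step 2. We claim that, for every rest point $z$,
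$$|x_i-z_i|=\varrho(z)\ \Longrightarrow\ T_i(x)=x_i.\tag{9}$$

Since $\|\Psi(\tau)-z\|=\varrho(z)$ for all $\tau$, such a coordinate has $\Psi_i'(\tau^\circ)=0$. By (8) and continuity of $\Psi$ at $\tau^\circ$, the iterates in the window $[\tau^\circ,\tau^\circ+h]$ are as close to $x$ as we wish, once $h$ is small and $s$ is late in the subsequence.

- If $T_i(x)>x_i$, then $b_i$, $C_i(x)$ and $R_i(x)$ all exceed $x_i$. By (7), $Y_i(t+1)\ge Y_i(t)+c'\epsilon_t$ throughout the window, for some $c'>0$.
- If $T_i(x)<x_i$, then $a_i<x_i$, and (1) gives $\ell_i(x)\le R_i(x)<x_i$. By (6), $Y_i(t+1)\le Y_i(t)-c'\epsilon_t$ throughout the window.

Both contradict $\Psi_i'(\tau^\circ)=0$, which proves (9).

*Step 5: conclusion.* The function $\varrho$ is 1-Lipschitz on the compact set of rest points. Let $z$ minimize it, and suppose $\varrho=\varrho(z)=\|x-z\|>0$. Choose $0<\eta\le\varrho/2$ so that each $|x_i-z_i|$ either equals $\varrho$ or is at most $\varrho-2\eta$. The box
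$$\mathcal K=\{y:\|y-z\|\le\eta,\ \|y-x\|\le\varrho-\eta\}$$
is nonempty. For $y\in\mathcal K$ we have $\|T(y)-z\|\le\eta$. We also have $|T_i(y)-x_i|\le\varrho-\eta$, by (9) and nonexpansiveness for coordinates of the first kind, and by the triangle inequality for the others.

By Brouwer's theorem, $\mathcal K$ contains a rest point $z'$. Then $\varrho(z')=\|x-z'\|\le\varrho-\eta$, contradicting minimality. Hence $\varrho(z)=0$, that is, $\theta(t)\to z$. ∎

**Remark 6.1:** Theorem 6.1 answers the first half of Problem 3.1 when congested lines are fed by producing regions, and Proposition 6.1 shows that the general case is hard. Theorem 6.3 answers the second half affirmatively under (A1)–(A3). The markup can be chosen without finding the traps or knowing $r$.

## VII. CONCLUSIONS AND FUTURE WORK

Congestion and angle bounds together can sustain inefficient equilibria under optimal nodal prices. We characterized this effect on lossy networks with increasing flow laws, when congested lines are fed by producing regions. We also showed that a vanishing uniform markup overcomes it without that proviso.

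Several limitations remain. As in [1], the optimal prices are an input, and computing them with losses involves a nonconvex problem. Voltage magnitudes are fixed, and iterates may violate line or production limits before convergence. Our constants can grow exponentially with $n$, and we do not claim that the rate in Theorem 6.3 is the best possible. Learning the prices together with the angles is a natural next step.
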